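\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\usepackage[margin=2.25cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\FT}{\mathbb{F}_T}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\imp}{\mathrm{imp}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\tod}{\xrightarrow{\mathrm{d}}}

\title{Sharp Shock-Size Limits for Inference on\\ Recursive Nonlinear Impulse Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large normal-rank shock moves the impact innovation into a tail where a sample of length $T$ has few residuals. The known asymptotic linear representation of the empirical-residual recursive estimator covers finitely many fixed shock sizes. It also requires smooth positive innovation densities and a uniform expansion of the residual quantile process. We prove the representation for arbitrary continuous innovation laws under moment conditions, allow kinks in the transition, and find the exact range of shock sizes on which it holds. If the expected outcome given the impact innovation has extreme value index $\xi$, the representation holds uniformly over $0\le\delta\le\bar\delta_T$, on the scale of the sampling error, if and only if $\limsup\bar\delta_T/\sqrt{2\log T}\le1/2-\xi$. Past this boundary the normalized error converges to a nonlinear functional of a Poisson process, and Wald coverage can be arbitrarily close to zero. We give confidence intervals that are asymptotically exact on both sides of the boundary and at the boundary itself.
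\end{abstract}

\section{Introduction}

\subsection{The unresolved large-shock problem}

A main reason to fit a nonlinear model is to learn whether large disturbances propagate differently from small ones. \citet{GL} measure the size of a disturbance by the amount $\delta$ added to the normal rank of the impact innovation. \citet{V} estimates the resulting response by feeding residual order statistics through the fitted transition. The main result of that paper, Theorem~3.4, is a $\sqrt T$ asymptotic linear representation with four influence components.

That theorem leaves two questions open. The first concerns its hypotheses. The proof passes through an expansion of the residual quantile process in a weighted supremum norm. This expansion needs positive, continuously differentiable densities, and in the vector model it rests on high-level conditions. Yet the final influence function contains no density.

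The second concerns shock size. The theorem holds $\delta$ fixed, while the variance of the influence function can grow like $e^{\delta^2}$. It therefore does not say which shocks are small enough for a given sample, or what to report for the others.

\subsection{Contributions}

First, we strengthen the representation in both respects (Theorem~\ref{thm:main}). It holds in the vector model, uniformly over bounded shock sizes, for continuous innovation laws with enough moments. For location--scale models with Lipschitz coefficients, any moment of order above two suffices. No density, mixing rate or residual-process expansion is assumed, and the transition may have kinks. Under a domain-of-attraction condition with index $\xi$, the representation extends to shocks as large as $\{1/2-\xi+o(1)\}\sqrt{2\log T}$, and no further.

Next, we derive the rate and limit law past this boundary (Theorem~\ref{thm:poisson}). They are determined by the few largest residuals. Transition estimation and future innovations drop out.

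Finally, we construct intervals whose coverage converges to the nominal level uniformly over shocks up to $\bar c\sqrt{2\log T}$, for any $\bar c<\min\{1,1-\xi\}$ (Theorem~\ref{thm:inference}). The user need not know on which side of the boundary the shock lies. For Gaussian-type tails this range is almost twice the range of the linear representation.

\subsection{Relation to the literature}

The closest work is \citet{V}, from which we take the model, the estimator, the four influence components and the idea of a rank-and-spacing standard error. Other recursive constructions include \citet{KPP} and \citet{Ba}. \citet{Ni} proves uniform asymptotic linearity over shock sizes for the semiparametric local projections of \citet{Go}. That result concerns additive shocks in a fixed compact interval. Plug-in estimation of an unknown innovation law in a recursion is studied by \citet{MSW}, using smoothed residuals, and by \citet{FG}, using observed innovations. Neither involves a rank shift. We know of no earlier limit theory for this estimator with a growing shock.

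Several ingredients have precedents. The rank shift is the distortion of \citet{Wa}. For an observed sample and a fixed weight function, limit theory for $L$-statistics without densities is classical \citep{MS,GWZ}. Poisson integrals arise as limits of extreme sums in \citet{CHM}. The exponential series in equation~\eqref{eq:zeta} appears, centered, as the limit of a generalized Hill statistic in \citet{LDD}, who also find a change from Gaussian to non-Gaussian behavior at exponent $1/2$. With Gaussian innovations our \emph{linear} term is a sum of random exponentials, whose central limit theorem is known to break down at the same point \citep{BKL,BBM}. Those results do not describe the estimator, which separates from its linear term there. Our treatment of sorted residuals uses the familiar variational description of integrated quantiles, as in \citet{RU}.

\subsection{Organization}

Section~2 sets out the response and the estimator. Section~3 states the representation and its exact range. Section~4 treats larger shocks, Section~5 gives feasible inference, and Section~6 concludes. Sufficient conditions and all proofs are in the appendices.

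\section{Population response and empirical-quantile estimation}

\subsection{A scalar model that displays the boundary}

Let $Y_t=\mu(Y_{t-1};\beta_0)+U_t$, where $U_t$ is standard normal but the researcher does not know this. The impact response to a shock $\delta$ is $\delta$. The influence contribution of the shifted impact quantile is $(e^{\delta U_t-\delta^2/2}-1)/\delta$. For large $\delta$ its variance comes from innovations near $2\delta$, whereas the largest innovation in the sample is near $\sqrt{2\log T}$. This suggests a change of behavior at $\delta=\tfrac12\sqrt{2\log T}$, which Theorem~\ref{thm:main} confirms. At $T=500$ this expression equals $1.76$, less than a conventional two-standard-deviation shock.

\subsection{Structural response in the general model}

Let
\[
Y_t=g(Y_{t-1},U_t;\beta_0),\qquad U_t=G(Y_t,Y_{t-1};\beta_0),
\]
with $Y_t\in\mathbb R^d$ and $\beta_0$ finite-dimensional. The vectors $U_t\in\mathbb R^n$ are i.i.d.\ with independent components. Component $j$ has a continuous distribution function $F_j$, a left-continuous quantile function $Q_j$, and uniform ranks $P_{jt}=F_j(U_{jt})$.

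Fix a horizon $h$, an initial state, a response vector $a$ and a shocked component $k$. Iterating $g$ expresses $a^\top Y_h$ as a function $H(u_0,\dots,u_N;\beta)$ of $N+1=nh$ scalar innovations. Input $i$ belongs to component $j(i)$, and input $0$ is component $k$ at impact. Let $W=(W_0,\dots,W_N)$ be uniform on the unit cube and independent of the sample. Write $\E_W$ for integration over $W$, and $Q(W)=(Q_{j(i)}(W_i))_{i}$. Define
\[
M(u)=\E_W H\big(u,Q_{j(1)}(W_1),\dots,Q_{j(N)}(W_N);\beta_0\big),\qquad V=M\circ Q_k .
\]
We call $V$ the \emph{profile}. It is the expected outcome as a function of the impact rank.

The shock replaces $W_0$ by $\tau_\delta(W_0)$, where $\tau_\delta(p)=\Phi(\Phi^{-1}(p)+\delta)$. The shifted rank has density
\[
w_\delta(p)=\exp\{\delta\Phi^{-1}(p)-\delta^2/2\}=\tau_\delta'(1-p).
\]
With $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_r$ referring to Lebesgue measure, the population response is
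\[
\psi(\delta)=\langle V,w_\delta-1\rangle .
\]
We take $\delta\ge0$. Negative shocks are covered by replacing $U_{kt}$ with $-U_{kt}$.

\subsection{Empirical-quantile estimator}

Let $\hat U_t=G(Y_t,Y_{t-1};\hat\beta)$ and $\hat Q_j(p)=\hat U_{j,(\lceil Tp\rceil)}$. Let $\hat R_{jt}$ be the rank of $\hat U_{jt}$, with ties broken by date, and put $\hat P_{jt}=(\hat R_{jt}-1/2)/T$. Replacing $(\beta_0,Q)$ by $(\hat\beta,\hat Q)$ in the profile gives $\hat V$ and
\[
\hat\psi(\delta)=\langle\hat V,w_\delta-1\rangle .
\]
This is the estimator of \citet{V} with exact integration. Section~\ref{sec:simulation} covers simulation.

A \emph{step function} will mean a function that is constant on each cell $((i-1)/T,i/T]$. The estimated profile is one, and $\hat V_i$ denotes its value on cell $i$. We write $\tilde Q_j$ and $\tilde P_{jt}$ for the versions of $\hat Q_j$ and $\hat P_{jt}$ computed from the true innovations.

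\section{First-order inference over growing shock sizes}

\begin{assumption}[Moments and first-stage regularity]\label{ass:basic}
There are $m\ge1$, $\bar q>2$ and an open ball $\mathcal B$ around $\beta_0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\sqrt T(\hat\beta-\beta_0)=T^{-1/2}\sum_{t}L_t+\op(1)=\Op(1)$, where $L_t$ is centered and square integrable. The process $(Y_t,U_t,L_t)$ is strictly stationary and ergodic, and $\E|U_t|^{m\bar q}<\infty$.
\item For all $u,u^\circ$ and all $\beta,\beta^\circ\in\mathcal B$, with $\bar u_i=1+|u_i|+|u_i^\circ|$,
\begin{equation}\label{eq:lip}
|H(u;\beta)-H(u^\circ;\beta^\circ)|\le C\prod_{i}\bar u_i^{\,m}\Big\{|\beta-\beta^\circ|+\sum_i\frac{|u_i-u_i^\circ|}{\bar u_i}\Big\}.
\end{equation}
The map $H$ is continuously differentiable on an open set $\mathcal O$ that contains $(Q(W),\beta_0)$ almost surely.
\item Almost surely, $\beta\mapsto G_j(Y_t,Y_{t-1};\beta)$ is continuous on $\mathcal B$ and differentiable at $\beta_0$ with gradient $J_{jt}$. Moreover $|G(Y_t,Y_{t-1};\beta)-U_t|\le\bar J_t|\beta-\beta_0|$ on $\mathcal B$, where $\bar J_t$ is a function of $(Y_t,Y_{t-1})$ and $\E\bar J_t^{m\bar q}<\infty$.
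\end{enumerate}
\end{assumption}

Under these conditions the quantile process may have no $\sqrt T$ limit. What we use instead is a weak expansion of the effect of generated residuals. Let $r_j(p)=\E[J_{jt}\mid P_{jt}=p]$.

\begin{proposition}[Sorted residuals]\label{prop:sorted}
Under Assumption~\ref{ass:basic}, $\|\hat Q_j-\tilde Q_j\|_{m\bar q}=\Op(T^{-1/2})$ and $\max_t|\hat P_{jt}-P_{jt}|=\op(1)$. For each $\varphi$ in the dual of $L^{m\bar q}(0,1)$,
\[
\sqrt T\langle\hat Q_j-\tilde Q_j,\varphi\rangle=\langle r_j,\varphi\rangle^\top\sqrt T(\hat\beta-\beta_0)+\op(1).
\]
\end{proposition}

Let $D_\beta$ and $D_i$ be the derivatives of $H$ in $\beta$ and $u_i$ at $(Q(W),\beta_0)$. Put $\omega_\delta=w_\delta(W_0)-1$ and $K_{i,\delta}(p)=\E_W[\omega_\delta H(Q(W);\beta_0)\mid W_i=p]$. The influence contribution $Z_t(\delta)$ is the sum of
\begin{equation}\label{eq:Z}
\begin{aligned}
Z_t^{\mathrm{tr}}&=\E_W[\omega_\delta D_\beta]^\top L_t,\qquad
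Z_t^{\mathrm{res}}=\sum_{i=0}^N\E_W[\omega_\delta D_i\,r_{j(i)}(W_i)]^\top L_t,\\
Z_t^{\mathrm{dist}}&=\sum_{i=1}^N\{K_{i,\delta}(P_{j(i)t})-\psi(\delta)\}-\{V(P_{kt})-\langle V,1\rangle\},\\
Z_t^{\imp}&=\int_{(0,1)}w_\delta(p)\,(p-\one\{P_{kt}\le p\})\dif V(p).
\end{aligned}
\end{equation}
In the smooth case these are the four terms of \citet[Theorem~3.4 and Proposition~3.6]{V}, with the integral in the third evaluated. Define the remainder
\[
R_T(\delta)=\sqrt T\{\hat\psi(\delta)-\psi(\delta)\}-\frac1{\sqrt T}\sum_{t=1}^TZ_t(\delta).
\]
Let $\sigma_T(\delta)$ be the standard deviation of $Z_t(\delta)$ when the last integral in \eqref{eq:Z} is restricted to $p<1-1/T$. The restriction removes ranks that the sample does not reach. For fixed $\delta$, $\sigma_T(\delta)$ converges to the unrestricted standard deviation $\sigma(\delta)$.

\begin{assumption}[Upper tail of the profile]\label{ass:tail}
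After replacing $a$ by $-a$ if necessary, $V$ is nondecreasing near $1$. There are $\xi>1/\bar q-1/2$ and a positive measurable function $A$ such that
\begin{equation}\label{eq:doa}
\lim_{s\downarrow0}\frac{V(1-sx)-V(1-s)}{A(s)}=\int_x^1y^{-\xi-1}\dif y\qquad\text{for all }x>0 .
\end{equation}
\end{assumption}

For a quantile function, \eqref{eq:doa} is the usual max-domain-of-attraction condition \citep[Theorem~1.1.6]{dHF}. Gaussian, logistic and exponential tails have $\xi=0$, and Student tails have $\xi$ equal to the reciprocal of the degrees of freedom. Assumption~\ref{ass:basic} forces $\xi\le1/\bar q$. Set
\[
c_1=\tfrac12-\xi,\qquad c_2=\min\{1,1-\xi\},\qquad\text{so that}\quad 0<c_1<1-1/\bar q\le c_2 .
\]

\begin{theorem}[Asymptotic linear representation and its exact range]\label{thm:main}
Suppose Assumption~\ref{ass:basic} holds.
\begin{enumerate}[label=(\roman*)]
\item For every $K<\infty$, $\sup_{0\le\delta\le K}|R_T(\delta)|=\op(1)$.
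\item Suppose Assumption~\ref{ass:tail} also holds, and let $\bar\delta_T\ge0$ be any deterministic sequence. Then
\[
\sup_{0\le\delta\le\bar\delta_T}\frac{|R_T(\delta)|}{1+\sigma_T(\delta)}=\op(1)
\quad\text{if and only if}\quad
\limsup_{T\to\infty}\frac{\bar\delta_T}{\sqrt{2\log T}}\le\frac12-\xi .
\]
\end{enumerate}
\end{theorem}

The representations hold jointly over any finite set of horizons, initial states, response vectors and shocked components, each with its own $\xi$. The next condition is used only to obtain limit laws at bounded shocks.

\begin{assumption}[Martingale scores]\label{ass:mds}
The pair $(U_t,L_t)$ is adapted to a filtration $(\mathcal F_t)$, $U_t$ is independent of $\mathcal F_{t-1}$, and $\E[L_t\mid\mathcal F_{t-1}]=0$. For some $\underline\delta>0$, $\sigma(\delta)>0$ whenever $\delta\ge\underline\delta$.
\end{assumption}

\begin{corollary}[Gaussian limit]\label{cor:normal}
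Under Assumptions~\ref{ass:basic}, \ref{ass:tail} and~\ref{ass:mds}, if $\delta_T\ge\underline\delta$ and $\limsup\delta_T/\sqrt{2\log T}\le c_1$, then
\[
\sqrt T\{\hat\psi(\delta_T)-\psi(\delta_T)\}/\sigma_T(\delta_T)\tod\mathcal N(0,1).
\]
\end{corollary}

\subsection{Interpretation of the conditions and the boundary}

Part~(i) covers innovation laws with gaps in their support, unbounded densities, or no density. It also adds familiar cases. For exponential innovations, the weight in the quantile norm of \citet[Appendix~A.1]{V} diverges at zero, while the sample minimum differs from the endpoint. The quantile expansion assumed there then fails even when $\beta_0$ is known. The envelope \eqref{eq:lip} is our explicit counterpart of that paper's moment conditions on path derivatives. Those are stated at a high level, so the two sets of moment conditions are not literally nested.

Part~(ii) shows that the model affects the boundary only through $\xi$. Heavier tails shorten the range. With $\xi=1/5$ and $T=500$, $c_1\sqrt{2\log T}$ is about $1.06$. Table~\ref{tab:regimes} summarizes this and the following results.

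\begin{table}[ht]
\centering
\caption{Regimes when $\delta_T/\sqrt{2\log T}\to c$}\label{tab:regimes}
\begin{tabular}{lll}
\toprule
Shock size & Leading uncertainty & Limit law\\
\midrule
$\delta_T$ bounded & All four components & Gaussian\\
$\delta_T\to\infty$, $c\le c_1$ & Shifted impact quantile & Gaussian\\
$c_1<c<c_2$ & The few largest residuals & Poisson functional\\
\bottomrule
\end{tabular}
\end{table}

\section{What changes past the boundary}

Let $\Pi$ be a unit-rate Poisson process with arrival times $\Gamma_1<\Gamma_2<\cdots$. For $c_1<c<c_2$ define
\[
\mathcal X_{c,\xi}=\int_0^\infty\frac{\Pi(x)^{1-c}-x^{1-c}}{1-c}\,x^{-\xi-1}\dif x,\qquad
\mathcal X^{\lin}_{c,\xi}=\int_0^\infty x^{-c}\{\Pi(x)-x\}\,x^{-\xi-1}\dif x .
\]
Both integrals converge absolutely almost surely. Let
\[
\kappa_T(\delta)=T^{-1/2}\,w_\delta(1-1/T)\,A(1/T).
\]

\begin{theorem}[Poisson limit]\label{thm:poisson}
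Suppose Assumptions~\ref{ass:basic} and~\ref{ass:tail} hold and $\delta_T/\sqrt{2\log T}\to c\in(c_1,c_2)$. Then
\[
\frac{\sqrt T\{\hat\psi(\delta_T)-\psi(\delta_T)\}}{\kappa_T(\delta_T)}\tod\mathcal X_{c,\xi},
\qquad \frac{\kappa_T(\delta_T)}{\sqrt T}=T^{\xi-(1-c)^2+o(1)} .
\]
If also $c<1-1/\bar q$, then $R_T(\delta_T)/\kappa_T(\delta_T)\tod\mathcal X_{c,\xi}-\mathcal X^{\lin}_{c,\xi}$, which is strictly negative almost surely.
\end{theorem}

Just past the boundary, the remainder therefore has the same order as the estimation error. The failure in Theorem~\ref{thm:main}(ii) is not caused by our choice of normalization.

\begin{corollary}[Light and heavy tails]\label{cor:zeta}
If $\xi\ge0$, then $\mathcal X_{c,\xi}$ is not normal. If $\xi=0$, then
\begin{equation}\label{eq:zeta}
(1-c)\,\mathcal X_{c,0}=\zeta(c)+\sum_{i\ge1}i^{-c}(E_i-1),
\end{equation}
where the $E_i$ are independent standard exponential variables and $\zeta$ is the Riemann zeta function.
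\end{corollary}

Since $\zeta(c)<0$ on $(1/2,1)$, the limit has a downward bias of the same order as its dispersion.

\section{Feasible inference and numerical integration}

\subsection{One interval for all three regimes}

\begin{assumption}[Estimated first-stage quantities]\label{ass:plug}
There are estimates $\hat L_t$ and $\hat J_{jt}$ with $T^{-1}\sum_t|\hat L_t-L_t|^2=\op(1)$ and $T^{-1}\sum_t|\hat J_{jt}-J_{jt}|^{m\bar q}=\op(1)$.
\end{assumption}

Let $\hat r_j$ be the step function equal to $\hat J_{jt}$ on cell $\hat R_{jt}$. Obtain $\hat Z_t(\delta)$ from \eqref{eq:Z} by substituting $(\hat\beta,\hat Q_j,\hat L_t,\hat P_{jt},\hat r_j)$ for $(\beta_0,Q_j,L_t,P_{jt},r_j)$ throughout, with derivatives of $H$ set to zero outside $\mathcal O$. In particular,
\begin{equation}\label{eq:Zhat}
\hat Z_t^{\imp}=\sum_{i=1}^{T-1}w_\delta(i/T)\,(\hat V_{i+1}-\hat V_i)\,\big(i/T-\one\{\hat R_{kt}\le i\}\big).
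\end{equation}
This is the spacing formula of \citet{V} with increments of the profile in place of a derivative times a residual spacing. The change accommodates spacings that do not shrink, as in a tail or across a gap. Put
\[
\hat\sigma(\delta)^2=\frac1T\sum_{t=1}^T\hat Z_t(\delta)^2,\qquad
t_T(\delta)=\frac{\sqrt T\{\hat\psi(\delta)-\psi(\delta)\}}{\hat\sigma(\delta)} .
\]

Critical values come from a reference model with no dynamics and no parameter. In it $n=h=1$, $Y_t=U_t$, and $U_t$ has the generalized Pareto quantile function $Q(1-s)=\int_s^1y^{-\theta-1}\dif y$. Let $z_T(\delta,\theta)$ be the $1-\alpha$ quantile of $|t_T(\delta)|$ in this model. It can be simulated to any accuracy from samples of $T$ uniform variables.

With $l=\lfloor\sqrt T\rfloor$, let $\hat\xi$ be the point of $[-1/2,1/2]$ nearest to
\[
\log_2\big|(\hat V_{T-l}-\hat V_{T-2l})/(\hat V_{T-2l}-\hat V_{T-4l})\big| ,
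\]
or zero if this is undefined. This is the estimator of \citet{Pi} applied to the profile. Only its consistency is needed.

Finally, let $d_i=\int_{\Gamma_i}^{\Gamma_{i+1}}x^{-\xi-1}\dif x$ and $\mathcal S_{c,\xi}=\{\sum_{b\ge1}(\sum_{i\ge b}i^{-c}d_i)^2\}^{1/2}$.

\begin{theorem}[Studentization and calibrated intervals]\label{thm:inference}
Suppose Assumptions~\ref{ass:basic}, \ref{ass:tail}, \ref{ass:mds} and~\ref{ass:plug} hold.
\begin{enumerate}[label=(\roman*)]
\item If $\delta_T\ge\underline\delta$ and $\limsup\delta_T/\sqrt{2\log T}\le c_1$, then $t_T(\delta_T)\tod\mathcal N(0,1)$.
\item If $\delta_T/\sqrt{2\log T}\to c\in(c_1,c_2)$, then $t_T(\delta_T)\tod\mathcal X_{c,\xi}/\mathcal S_{c,\xi}$, which has a continuous law. The limiting coverage of the Wald interval tends to zero as $c\uparrow c_2$.
\item For every $\alpha\in(0,1)$ and $\bar c\in(0,c_2)$,
\[
\sup_{\underline\delta\le\delta\le\bar c\sqrt{2\log T}}
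\Big|\Pr\Big(|\hat\psi(\delta)-\psi(\delta)|\le z_T(\delta,\hat\xi)\,\hat\sigma(\delta)/\sqrt T\Big)-(1-\alpha)\Big|\to0 .
\]
\end{enumerate}
\end{theorem}

\subsection{Simulated paths}\label{sec:simulation}

\begin{proposition}[Negligible simulation error]\label{prop:sim}
Suppose Assumption~\ref{ass:basic} holds and $S/T\to\infty$. For fixed $\delta$, the average over $S$ independent pairs of shocked and unshocked fitted paths equals $\hat\psi(\delta)+\op(T^{-1/2})$. If instead every $\hat V_i$ is computed by averaging over the same $S$ independent draws of $(W_1,\dots,W_N)$, then Theorem~\ref{thm:main}, Corollary~\ref{cor:normal} and Theorem~\ref{thm:poisson} remain valid as stated.
\end{proposition}

The first statement and Theorem~\ref{thm:main}(i) give the conclusion of \citet[Theorem~3.4]{V} for that paper's simulated estimator under Assumption~\ref{ass:basic} alone.

\section{Conclusion}

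The linear representation of the empirical-residual response does not depend on innovation densities. It does depend on shock size, and it ends at $(1/2-\xi)\sqrt{2\log T}$. Beyond that point a Poisson limit takes over, and critical values from a static reference model restore correct coverage.

The horizon and the data-generating process are fixed throughout. Theorem~\ref{thm:inference}(iii) controls the coverage of each interval uniformly in $\delta$, but it is not a simultaneous band. We make no inference claim for $c\ge c_2$. The boundary is an asymptotic statement on a logarithmic scale, and we have not measured the finite-sample accuracy of the approximations.

\appendix

\section{Sufficient conditions and tail bounds}

\subsection{Primitive conditions}

Write $\bar y=1+|y|+|y^\circ|$ and $\bar u=1+|u|+|u^\circ|$. Suppose
\[
|g(y,u;\beta)-g(y^\circ,u^\circ;\beta^\circ)|\le C\{\bar u|y-y^\circ|+\bar y|u-u^\circ|+\bar y\bar u|\beta-\beta^\circ|\}.
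\]
This holds for $g=\mu(y;\beta)+\Sigma(y;\beta)u$ when $\mu$ and $\Sigma$ are Lipschitz in $y$, uniformly in $\beta$, and have parameter derivatives of at most linear growth. By induction, the state at any date is bounded by a constant times the product of the $\bar u$ up to that date. A second induction gives \eqref{eq:lip} with $m=1$.

For example, take $Y_t=\beta_1+\beta_2Y_{t-1}+\beta_3\max\{Y_{t-1},0\}+\beta_4U_t$ with $|\beta_2|<1$, $0<\beta_2+\beta_3<1$, $\beta_4>0$ and $\E|U_t|^{\bar q}<\infty$. Assumption~\ref{ass:basic}(ii)--(iii) holds with $\bar J_t=C(1+|Y_{t-1}|+|U_t|)$ and with $\mathcal O$ the set where no intermediate state is zero. For $a=1$, dominated convergence gives $M'(u)\to\beta_4(\beta_2+\beta_3)^{h-1}>0$ as $u\to\infty$. Hence, if $U_t$ is unbounded above and lies in a max-domain of attraction, Assumption~\ref{ass:tail} holds with the index of $U_t$.

\subsection{The measure generated by the profile}

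Fix $q\in(2,\bar q)$ and let $q^*=q/(q-1)$. Under Assumption~\ref{ass:tail}, take $q$ close enough to $\bar q$ that $c_1<1/q^*$.

By \eqref{eq:lip}, $M$ is locally Lipschitz with $|M'(u)|\le C(1+|u|)^{m-1}$. So $V$ is left-continuous and locally of bounded variation. Define $\nu$ on $(0,1)$ by $\nu((s,s'])=V(1-s)-V(1-s')$. Markov's inequality bounds the variation of $V$ on $[s,1-s]$ by $Cs^{-1/\bar q}$. In particular,
\begin{equation}\label{eq:V1}
|\nu|([s,1-s])\le Cs^{-1/q},\qquad 0<s\le1/2 .\tag{V1}
\end{equation}

Under Assumption~\ref{ass:tail}, $\nu\ge0$ on some $(0,s_0]$ with $s_0\le1/2$. Equation~\eqref{eq:doa} shows that $\nu((s/2,s])/A(s)$ has a positive limit and that $A(sx)/A(s)\to x^{-\xi}$. Thus $A(s)=s^{-\xi+o(1)}$, which gives $\xi\le1/\bar q$. Shrink $s_0$ if necessary and make $A$ constant on $[s_0,1]$. Potter's bound \citep[Theorem~1.5.6]{BGT} states that, for each $\epsilon>0$, $A(s)/A(s')\le C(s/s')^{-\xi}\max\{s/s',s'/s\}^\epsilon$. Put $\nu_T(\cdot)=\nu(\cdot/T)/A(1/T)$. Then, for $s\le s_0$ and $x\le T/2$,
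\begin{equation}\label{eq:V2}
\nu((s/2,s])\ge s^{-\xi+\epsilon}/C,\qquad |\nu_T|((x/2,x])\le Cx^{-\xi}\max\{x^\epsilon,x^{-\epsilon}\}.\tag{V2}
\end{equation}
By monotonicity, the convergence in \eqref{eq:doa} is locally uniform. Hence, locally uniformly in $0<x<x'$,
\begin{equation}\label{eq:V3}
\nu_T((x,x'])\to\int_x^{x'}y^{-\xi-1}\dif y .\tag{V3}
\end{equation}
Integrals of powers against $|\nu|$ and $|\nu_T|$ will be bounded by summing \eqref{eq:V1} or \eqref{eq:V2} over dyadic intervals.

The reference model with index $\theta_T\to\xi$ has $\nu(\mathrm ds)=s^{-\theta_T-1}\mathrm ds$ and $A(s)=s^{-\theta_T}$. It satisfies (V1)--(V3) for large $T$ with constants free of $T$. Appendix~\ref{app:impact} uses only these properties and positivity near zero, so it also applies to that sequence of models.

\section{Generated residuals and the estimated profile}

Write $\Delta_T=\sqrt T(\hat\beta-\beta_0)$, $e_j=\sqrt T(\hat Q_j-\tilde Q_j)$ and $\rms(x_t)=(T^{-1}\sum_tx_t^2)^{1/2}$. We work on the event $\hat\beta\in\mathcal B$, whose probability tends to one.

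\subsection{Sorted residuals}

\begin{proof}[Proof of Proposition~\ref{prop:sorted}]
Drop $j$ and put $\dot U_t=\sqrt T(\hat U_t-U_t)$, so that $|\dot U_t|\le\bar J_t|\Delta_T|$. Sorting two vectors does not increase their $\ell^r$ distance for $r\ge1$. The ergodic theorem then gives $\|e\|_{m\bar q}=\Op(1)$.

Since $\E\bar J_t^2<\infty$, we have $\eta_T:=\max_t|\hat U_t-U_t|=\op(1)$. The rank $\hat R_t$ lies between the number of innovations strictly below $U_t-2\eta_T$ and the number not exceeding $U_t+2\eta_T$. The Glivenko--Cantelli theorem and uniform continuity of $F$ give the second claim.

For the third claim, first take $\varphi=\one_{(0,p]}$ and $b=\lfloor Tp\rfloor$. Let $\mathcal T$ and $\hat{\mathcal T}$ be the dates of the $b$ smallest innovations and the $b$ smallest residuals. Each set minimizes the corresponding sum among sets of size $b$. Therefore
\[
\frac1T\sum_{t\in\hat{\mathcal T}}\dot U_t\le\int_0^{b/T}e(s)\dif s\le\frac1T\sum_{t\in\mathcal T}\dot U_t .
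\]
Both sets differ from $\{t:P_t\le p\}$ in $\op(T)$ dates, and $\rms(\dot U_t)=\Op(1)$. By Cauchy--Schwarz, $\langle e,\varphi\rangle=T^{-1}\sum_t\dot U_t\one\{P_t\le p\}+\op(1)$.

Next, $T^{-1}\sum_t|\dot U_t-J_t^\top\Delta_T|=\op(1)$. Indeed, when $|\hat\beta-\beta_0|\le\eta$, this average is at most $|\Delta_T|$ times the sample mean of
\[
\sup_{0<|\beta-\beta_0|\le\eta}\frac{|G(Y_t,Y_{t-1};\beta)-U_t-J_t^\top(\beta-\beta_0)|}{|\beta-\beta_0|}\le2\bar J_t ,
\]
whose expectation tends to zero with $\eta$. The ergodic theorem now gives the claim for indicators. Their span is dense in the dual space, and both sides are linear functionals of $\varphi$ with norm $\Op(1)$. The claim follows for every $\varphi$.
\end{proof}

\begin{lemma}[Evaluation at ranks]\label{lem:ranks}
For fixed $\varphi\in L^2(0,1)$, uniformly over step functions $\hat\varphi$,
\[
\rms\{\hat\varphi(\hat P_{jt})-\varphi(P_{jt})\}=\|\hat\varphi-\varphi\|_2+\op(1).
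\]
The same holds with $\tilde P_{jt}$ in place of $\hat P_{jt}$.
\end{lemma}

\begin{proof}
Choose a uniformly continuous function within $\eta$ of $\varphi$ in $L^2$, and let $\varphi_T$ be the step function that agrees with it at cell midpoints. Ranks form a permutation, so $\rms\{(\hat\varphi-\varphi_T)(\hat P_{jt})\}=\|\hat\varphi-\varphi_T\|_2$. Also $\|\varphi_T-\varphi\|_2\le\eta+o(1)$. Consistency of ranks and the law of large numbers give $\rms\{\varphi_T(\hat P_{jt})-\varphi(P_{jt})\}\le\eta+\op(1)$. Apply the triangle inequality and let $\eta\downarrow0$.
\end{proof}

\subsection{Expansion of the profile}

Let $\tilde V=M\circ\tilde Q_k$. For $i\ge1$, let $M_{it}(u)$ be $M(u)$ with input $i$ held at $U_{j(i)t}$ instead of integrated out. Define
\[
\ell_t=\sum_{i=1}^N(M_{it}-M),\qquad
\gamma(p)=\E_W\Big[D_\beta+\sum_{i=0}^ND_i\,r_{j(i)}(W_i)\,\Big|\,W_0=p\Big],\qquad
\chi_t=\gamma^\top L_t+\ell_t\circ Q_k .
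\]
Put $\Theta_T=\sqrt T(\hat V-\tilde V)-T^{-1/2}\sum_t\chi_t$. None of these objects depends on $\delta$.

\begin{lemma}[Profile expansion]\label{lem:profile}
Under Assumption~\ref{ass:basic}, $\E\|\chi_t\|_q^2<\infty$, $\|\hat V-\tilde V\|_q=\Op(T^{-1/2})$ and $\|\Theta_T\|_q=\Op(1)$. Moreover $\langle\Theta_T,w\rangle=\op(1)$, uniformly over $w$ in any compact subset of $L^{q^*}(0,1)$.
\end{lemma}

\begin{proof}
We use the following fact about random functions $\varrho_T$ on the cube:
\begin{equation}\label{eq:ui}
\|\varrho_T\|_{\bar q}=\Op(1)\ \text{ and }\ \varrho_T(W)=\op(1)\quad\Longrightarrow\quad\|\varrho_T\|_q=\op(1).
\end{equation}
It holds because $\|\varrho_T\|_q\le\eta+\|\varrho_T\|_{\bar q}\,\mathrm{Leb}(|\varrho_T|>\eta)^{1/q-1/\bar q}$ for every $\eta>0$. Also $\|\tilde Q_j-Q_j\|_{m\bar q}\to0$ almost surely, since $\tilde Q_j\to Q_j$ almost everywhere and the norms converge. Let $\check V$ be the profile computed from $(\beta_0,\tilde Q)$.

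\emph{Step 1: from $\hat V$ to $\check V$.} Set
\[
\varrho_T(W)=\sqrt T\{H(\hat Q(W);\hat\beta)-H(\tilde Q(W);\beta_0)\}-D_\beta^\top\Delta_T-\sum_iD_i\,e_{j(i)}(W_i).
\]
Let $B_j=1+|Q_j|+|\tilde Q_j|+|\hat Q_j|$. By \eqref{eq:lip}, each term on the right is bounded by
\[
C\prod_iB_{j(i)}(W_i)^m\Big\{|\Delta_T|+\sum_i|e_{j(i)}(W_i)|/B_{j(i)}(W_i)\Big\}.
\]
This bound is $\Op(1)$ in $L^{\bar q}$, by Fubini's theorem and $\|B_j^{m-1}e_j\|_{\bar q}\le\|B_j\|_{m\bar q}^{m-1}\|e_j\|_{m\bar q}$. Both arguments of $H$ converge in probability to $(Q(W),\beta_0)\in\mathcal O$, and their distance is $\Op(T^{-1/2})$. The mean value theorem gives $\varrho_T(W)=\op(1)$, so $\|\varrho_T\|_q=\op(1)$.

The same H\"older bound shows that $\gamma\in L^q$. It also shows that $e\mapsto\E_W[w(W_0)D_i\,e(W_i)]$ is a bounded functional on $L^{m\bar q}$ for each $w\in L^{q^*}$. Proposition~\ref{prop:sorted} therefore yields
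\[
\|\hat V-\check V\|_q=\Op(T^{-1/2}),\qquad \sqrt T\langle\hat V-\check V,w\rangle=\langle\gamma,w\rangle^\top\Delta_T+\op(1).
\]

\emph{Step 2: from $\check V$ to $\tilde V$.} If $N=0$ the two coincide. Otherwise $\check V=M_T\circ\tilde Q_k$, where
\[
M_T=T^{-N}\sum_{t_1,\dots,t_N}H(\,\cdot\,,U_{j(1)t_1},\dots,U_{j(N)t_N};\beta_0).
\]
Let $\bar m=m\bar q/q>m$. Let $\mathcal H$ be the separable Hilbert space of locally absolutely continuous functions with
\[
\|\varphi\|_{\mathcal H}^2=\varphi(0)^2+\int\varphi'(u)^2(1+|u|)^{1-2\bar m}\dif u<\infty .
\]
By \eqref{eq:lip}, each summand of $M_T$ has $\mathcal H$-norm at most $C\prod_i\upsilon_{t_i}$, where $\upsilon_t=(1+|U_t|)^m$ is square integrable. Summands with a repeated date have total norm at most $C(\sum\upsilon_t^2)(\sum\upsilon_t)^{N-2}=\Op(T^{N-1})$. So $M_T$ is within $\Op(T^{-1})$ of the $U$-statistic that averages over distinct dates.

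A $U$-statistic of fixed order differs from its H\'ajek projection, in mean square, by at most $CT^{-2}$ times the second moment of its kernel \citep[Section~5.3]{Se}. Applying this to each coordinate in an orthonormal basis and summing gives
\[
\Big\|\sqrt T(M_T-M)-T^{-1/2}\sum_t\ell_t\Big\|_{\mathcal H}=\Op(T^{-1/2}).
\]
The $\ell_t$ are i.i.d., centered and square integrable in $\mathcal H$, so $\|T^{-1/2}\sum_t\ell_t\|_{\mathcal H}=\Op(1)$.

Cauchy--Schwarz gives $|\varphi(u)|\le2\|\varphi\|_{\mathcal H}(1+|u|)^{\bar m}$ and
\[
|\varphi(u)-\varphi(u^\circ)|\le\|\varphi\|_{\mathcal H}|u-u^\circ|^{1/2}(1+|u|+|u^\circ|)^{\bar m-1/2}.
\]
Because $\bar mq=m\bar q$, the map $\varphi\mapsto\varphi\circ Q_k$ is bounded from $\mathcal H$ to $L^q$. By H\"older's inequality, $\varphi\mapsto\varphi\circ\tilde Q_k$ converges to it in operator norm. Hence
\[
\Big\|\sqrt T(\check V-\tilde V)-T^{-1/2}\sum_t\ell_t\circ Q_k\Big\|_q=\op(1).
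\]

The two steps prove the norm bounds and the convergence for each $w$. Uniformity on compact sets follows from $\|\Theta_T\|_q=\Op(1)$ and a finite net.
\end{proof}

\section{The shifted impact quantile}\label{app:impact}

Let $\bar P_t=1-P_{kt}$, $\FT(s)=T^{-1}\#\{t:\bar P_t<s\}$ and $\Pi_T(x)=T\FT(x/T)$. Write $\tau=\tau_\delta$. We study
\begin{equation}\label{eq:I}
\begin{aligned}
I_T&=\sqrt T\langle\tilde V-V,w_\delta\rangle=\sqrt T\int\{\tau(\FT(s))-\tau(s)\}\,\nu(\mathrm ds),\\
I_T^{\lin}&=T^{-1/2}\sum_tZ_t^{\imp}=\sqrt T\int\tau'(s)\{\FT(s)-s\}\,\nu(\mathrm ds),\\
\tilde Z_t&=\int\tau'(\FT(s))\,\big(\one\{\bar P_t<s\}-\FT(s)\big)\,\nu(\mathrm ds).
\end{aligned}
\end{equation}
The last integrand is set to zero where $\FT\in\{0,1\}$. Thus $\tilde Z_t$ is \eqref{eq:Zhat} computed from $\tilde V$ and the true ranks.

For the first line, start from $V(1-y)-V(1/2)=\int(\one\{y<s\}-\one\{1/2<s\})\,\nu(\mathrm ds)$. Integrate over $y$ under the law with mass $\tau(i/T)-\tau((i-1)/T)$ at $\bar P_{(i)}$, then under the distribution function $\tau$, and subtract. For $\delta\le K$ and any $\epsilon>0$ we have $\tau'(s)\le Cs^{-\epsilon}$. With \eqref{eq:V1}, this justifies Fubini's theorem. It also shows that $Z_t^{\imp}$ is square integrable and $L^2$-continuous in $\delta$.

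If $\tilde Z_t[\mathcal I]$ denotes the integral over a set $\mathcal I$, then
\begin{equation}\label{eq:rms}
\begin{aligned}
\rms(\tilde Z_t[\mathcal I])^2&=\iint_{\mathcal I^2}\tau'(\FT(s))\,\tau'(\FT(s'))\,\FT(s\wedge s')\{1-\FT(s\vee s')\}\,\nu(\mathrm ds)\nu(\mathrm ds'),\\
\rms(\tilde Z_t[\mathcal I])&\le\int_{\mathcal I}\tau'(\FT)\{\FT(1-\FT)\}^{1/2}\dif|\nu| .
\end{aligned}
\end{equation}
For fixed $s_1>0$, $\sup_{\delta\ge0}\tau_\delta'$ is bounded on $[s_1/2,1)$, and $\FT(s_1)\ge s_1/2$ with probability tending to one. Both $\E\sqrt T|\FT(s)-s|$ and $\E\{1-\FT(s)\}^{1/2}$ are at most $\sqrt{1-s}$. By \eqref{eq:V1}, uniformly in $\delta$,
\begin{equation}\label{eq:bulk}
\text{the ranks $s>s_1$ contribute $\Op(1)$ to each of $I_T$, $I_T^{\lin}$ and $\rms(\tilde Z_t)$.}
\end{equation}

\subsection{Rescaled weights and counts}

Let $\lambda(s)=\phi(\Phi^{-1}(s))/s$, the normal hazard rate at the upper $s$-quantile. It is decreasing, and $\lambda(s)\sim\sqrt{2\log(1/s)}$ as $s\downarrow0$. Put $\lambda_T=\lambda(1/T)$ and $c_T=\delta/\lambda_T$. Throughout, $c_T\le\bar c$ for a fixed $\bar c<1$, with $\bar c<c_2$ when Assumption~\ref{ass:tail} is used. The number $\epsilon\in(0,1/8)$ is small enough for the finitely many strict inequalities between exponents used below.

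Define $f(x)=T\tau(x/T)/\tau'(1/T)$ on $[0,T]$. Then $f(0)=0$, $f'(1)=1$ and
\[
(\log f')'(x)=-\frac{c_T}{x}\,\frac{\lambda_T}{\lambda(x/T)} .
\]
The ratio $\lambda_T/\lambda(x/T)$ is at most one for $x\le1$, is at least one for $x\ge1$, and tends to one locally uniformly. On $[1,3T/4]$ its square is at most $C\log T/\log(T/x)\le C(1+\log x)$. Consequently, uniformly in $c_T\le\bar c$,
\begin{equation}\label{eq:f}
\begin{gathered}
f'(x)\le x^{-c_T}\ \text{ on }(0,T),\qquad x^{c_T}f'(x)\to1\ \text{ locally uniformly on }(0,\infty),\\
|(\log f')'(x)|\le C(1+\log x)/x\ \text{ on }[1,3T/4].
\end{gathered}
\end{equation}

Let $\mathcal A_T$ be the event
\begin{equation}\label{eq:event}
|\Pi_T(x)-x|\le B\min\{x,x^{1/2+\epsilon}\}\quad\text{for all }0<x\le T/2 .
\end{equation}
Its probability is arbitrarily close to one, uniformly in $T$, when $B$ is large. Weighted bounds of this kind are standard \citep{Ma}, and the proof is short. For $x\le1$, $\Pi_T(x)/x\le\Pi_T(1)/(T\bar P_{(1)})=\Op(1)$. For larger $x$, the right-continuous version of $\{\Pi_T(x)-x\}/(1-x/T)$ is a martingale. Doob's inequality gives $\E\sup_{x\le y}\{\Pi_T(x)-x\}^2\le8y$ for $y\le T/2$. Summing Chebyshev's inequality over dyadic $y$ bounds the failure probability on $[1,T/2]$ by $C/B^2$.

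It therefore suffices to argue on $\mathcal A_T$ with $B$ fixed. Constants may depend on $B$, $\epsilon$ and $\bar c$, but not on $T$ or $\delta$. Choose $x_0\ge2$ with $Bx_0^{\epsilon-1/2}\le1/2$. For $x_0\le x\le T/2$, any $y$ between $x$ and $\Pi_T(x)$ lies in $[x/2,3x/2]$, and \eqref{eq:f} gives
\begin{equation}\label{eq:ratio}
|y/x-1|+|f'(y)/f'(x)-1|\le Cx^{2\epsilon-1/2}.
\end{equation}
Let $\rho_T(x)=f(\Pi_T(x))-f(x)-f'(x)\{\Pi_T(x)-x\}$. Using $f(y)\le y^{1-c_T}/(1-\bar c)$ and $\Pi_T(x)\le(1+B)x$ for the first bound, and \eqref{eq:ratio} for the second,
\begin{equation}\label{eq:rho}
|\rho_T(x)|\le Cx^{1-c_T}\ \text{ on }(0,T/2],\qquad |\rho_T(x)|\le Cf'(x)x^{3\epsilon}\ \text{ on }[x_0,T/2].
\end{equation}

Finally, uniformly in $\delta$,
\begin{equation}\label{eq:rem}
I_T-I_T^{\lin}=T^{-1/2}\tau'(1/T)\int_{(0,1/2]}\rho_T(Ts)\,\nu(\mathrm ds)+\op(1).
\end{equation}
To see this, consider the omitted ranks $s>1/2$. As in \eqref{eq:bulk}, those above $1-\eta$ contribute at most $C\sqrt T\int_{(1-\eta,1)}|\FT(s)-s|\dif|\nu|$, whose mean is at most $C\eta^{1/2-1/q}$. Those in $(1/2,1-\eta]$ contribute $\Op(T^{-1/2})$ by Taylor's theorem, because $\sup_{\delta\ge0}|\tau_\delta''|$ is bounded on compact subsets of $(0,1)$. Under Assumption~\ref{ass:tail}, the leading term in \eqref{eq:rem} equals $\kappa_T\int_{(0,T/2]}\rho_T\dif\nu_T$.

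\subsection{Bounded shocks}

\begin{lemma}[Bounded shocks]\label{lem:bounded}
Under \eqref{eq:V1}, both $|I_T-I_T^{\lin}|$ and $\rms(\tilde Z_t-Z_t^{\imp})$ are $\op(1)$ uniformly over $0\le\delta\le K$.
\end{lemma}

\begin{proof}
For large $T$ we have $c_T\le\epsilon$, so \eqref{eq:rho} gives $|\rho_T(x)|\le C\min\{x^{1-\epsilon},x^{3\epsilon}\}$. With $3\epsilon<1/q$, the integral in \eqref{eq:rem} is $O(T^{1/q})$. The leading term is then $O(T^{-1/2+\epsilon+1/q})=o(1)$.

By Minkowski's inequality, $\rms(\tilde Z_t-Z_t^{\imp})$ is at most
\[
\int\Big[|\tau'(\FT(s))-\tau'(s)|\{\FT(s)(1-\FT(s))\}^{1/2}+\tau'(s)|\FT(s)-s|\Big]\,|\nu|(\mathrm ds),
\]
where the first term is zero if $\FT(s)\in\{0,1\}$. The supremum of the integrand over $\delta\le K$ tends to zero uniformly on compact subsets of $(0,1)$. By Jensen's inequality its mean is at most $C\{s(1-s)\}^{1/2-\epsilon}$. So \eqref{eq:V1} makes the ranks outside $[\eta,1-\eta]$ negligible as $\eta\downarrow0$.
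\end{proof}

\subsection{Growing shocks}

Now assume (V1)--(V3). Let
\[
X_t=\int_{(1/T,s_0]}\tau'(s)(\one\{\bar P_t<s\}-s)\,\nu(\mathrm ds),
\]
and let $v_T=v_T(\delta)$ be its standard deviation. Then
\begin{equation}\label{eq:v}
v_T^2=\kappa_T^2\iint_{(1,Ts_0]^2}f'(x)f'(x')\,(x\wedge x')\Big(1-\frac{x\vee x'}T\Big)\nu_T(\mathrm dx)\nu_T(\mathrm dx').
\end{equation}
The integrand and the measure are nonnegative, so we may restrict the integral to $(x,2x]^2$. Since $\tau'$ is uniformly bounded above $s_0$, this gives, for all $x\ge1$ and all $\delta$,
\begin{equation}\label{eq:block}
\kappa_T\int_{(x,2x]\cap(0,T/2]}f'\dif|\nu_T|\le C(1+v_T)\,x^{-1/2}.
\end{equation}
Let $\bar w_\delta$ be the step function of cell averages of $w_\delta$.

\begin{lemma}[Comparison of scales]\label{lem:scales}
Let $\delta=\delta_T$ satisfy $c_T\to c\in[0,c_2)$.
\begin{enumerate}[label=(\alph*)]
\item If $c\le c_1$, then $\kappa_T=o(v_T)$. If $c>c_1$, then $\kappa_T\asymp v_T$.
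\item If $\delta_T\to\infty$, then $v_T\to\infty$ and $\|\bar w_\delta\|_{q^*}+T^{1/q-1/2}\|\bar w_\delta\|_2=o(v_T)$. If also $c<1/q^*$, then $\|w_\delta\|_{q^*}=o(v_T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:v}, \eqref{eq:f} and \eqref{eq:V3}, for every $x_1>1$,
\[
\liminf v_T^2/\kappa_T^2\ge\iint_{(1,x_1]^2}(xx')^{-c-\xi-1}(x\wedge x')\dif x\dif x'>0 .
\]
The integral diverges as $x_1\to\infty$ when $c+\xi\le1/2$. When $c+\xi>1/2$, Minkowski's inequality and \eqref{eq:V2} give $v_T/\kappa_T\le\int_{(1,Ts_0]}x^{1/2-c_T}\dif\nu_T\le C$.

(b) Choose $\varsigma$ with $\max\{c_1,1/2\}<\varsigma<1/q^*$, and with $\varsigma>c$ if $c<1/q^*$. For $2/T\le s\le s_0$, monotonicity of $\tau'$ and \eqref{eq:block} give $\tau'(s)\,\nu((s/2,s])\le C(1+v_T)s^{-1/2}$. By \eqref{eq:V2},
\begin{equation}\label{eq:env}
w_\delta(1-s)=\tau'(s)\le C(1+v_T)s^{-\varsigma}.
\end{equation}
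This extends to $1/T\le s<1$, because $f'(2)$ is bounded away from zero and $\tau'$ is bounded above $s_0$. For $s<1/T$ we have $\tau'(s)\le\tau'(1/T)(Ts)^{-c_T}$. Hence $\bar w_\delta(1-s)$ obeys the bound in \eqref{eq:env} on all of $(0,1)$, and so does $w_\delta(1-s)$ if $c<\varsigma$.

For fixed $\eta>0$, both functions tend to zero uniformly on $s\ge\eta$. Therefore
\[
1\le\|\bar w_\delta\|_{q^*}\le o(1)+C(1+v_T)\,\eta^{1/q^*-\varsigma}.
\]
Since $\eta$ is arbitrary, $v_T\to\infty$ and $\|\bar w_\delta\|_{q^*}=o(v_T)$. The same argument applies to $w_\delta$ when $c<\varsigma$. Summing over cells gives $\|\bar w_\delta\|_2\le Cv_TT^{\varsigma-1/2}$, and $1/q+\varsigma-1<0$.
\end{proof}

\begin{lemma}[Gaussian range]\label{lem:gauss}
If $\limsup\bar\delta_T/\lambda_T\le c_1$, then $\sup_{\delta\le\bar\delta_T}|I_T-I_T^{\lin}|/(1+v_T)=\op(1)$. If $\delta_T\to\infty$ and $c_T\to c\le c_1$, then $I_T/v_T\tod\mathcal N(0,1)$ and $\rms(\tilde Z_t)/v_T=1+\op(1)$.
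\end{lemma}

\begin{proof}
Fix $x_1\ge x_0$. By \eqref{eq:rho} and \eqref{eq:block},
\[
\kappa_T\int_{(0,T/2]}|\rho_T|\dif|\nu_T|\le C\kappa_T\int_{(0,x_1]}x^{1-c_T}\dif|\nu_T|+C(1+v_T)\,x_1^{3\epsilon-1/2}.
\]
The first integral on the right is bounded in $T$ and $\delta$, by \eqref{eq:V2} and $\bar c+\xi<1$. Lemma~\ref{lem:scales}(a), applied along subsequences, gives $\sup_{\delta\le\bar\delta_T}\kappa_T/v_T\to0$. Let $T\to\infty$ and then $x_1\to\infty$ in \eqref{eq:rem}. This proves the first claim.

For the second claim, \eqref{eq:event} and \eqref{eq:V2} show that the ranks $s\le1/T$ contribute $\Op(\kappa_T)$ to $I_T^{\lin}$. With \eqref{eq:bulk} and the first claim, $I_T=T^{-1/2}\sum_tX_t+\op(v_T)$. By \eqref{eq:block},
\[
T^{-1/2}|X_t|\le\kappa_T\,\nu_T((1,x_1])+C(1+v_T)\,x_1^{-1/2}.
\]
Thus $|X_t|$ has a deterministic bound that is $o(\sqrt Tv_T)$, and Lindeberg's theorem applies.

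For the last claim, split $\tilde Z_t$ at $x_1/T$ and $s_0$. By \eqref{eq:rms}, the piece below $x_1/T$ has root mean square at most $\kappa_T\int_{(0,x_1]}\Pi_T^{1-c_T}\dif\nu_T=O(\kappa_T)$. The piece above $s_0$ is $\Op(1)$. On the middle interval $\nu$ is nonnegative, and \eqref{eq:ratio} shows that replacing $\FT(s)$ by $s$ changes the kernel in \eqref{eq:rms} by a factor $1+O(x_1^{2\epsilon-1/2})$. The resulting double integral is the variance of $X_t$ with $(1/T,x_1/T]$ removed, whose square root is $v_T+O(\kappa_T)$. Let $T\to\infty$ and then $x_1\to\infty$.
\end{proof}

\begin{lemma}[Poisson range]\label{lem:pois}
If $c_T\to c\in(c_1,c_2)$, then
\[
\kappa_T^{-1}\big(I_T,\ I_T^{\lin},\ \rms(\tilde Z_t)\big)\tod\big(\mathcal X_{c,\xi},\ \mathcal X_{c,\xi}^{\lin},\ \mathcal S_{c,\xi}\big).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:scales} gives $\kappa_T\to\infty$, so by \eqref{eq:bulk} we may discard $s>1/2$. With $x=Ts$, the three statistics become
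\[
\int\{f(\Pi_T(x))-f(x)\}\dif\nu_T,\qquad\int f'(x)\{\Pi_T(x)-x\}\dif\nu_T,
\]
and the square root of
\[
\iint f'(\Pi_T(x))f'(\Pi_T(x'))\,\Pi_T(x\wedge x')\Big(1-\frac{\Pi_T(x\vee x')}T\Big)\nu_T(\mathrm dx)\nu_T(\mathrm dx').
\]
By \eqref{eq:rms} and \eqref{eq:f}--\eqref{eq:rho}, restricting $x$ and $x'$ to $(1/x_1,x_1]$ changes each statistic by at most
\[
C\int_{(0,T/2]\setminus(1/x_1,x_1]}x^{-c_T}\min\{x,x^{1/2+\epsilon}\}\,|\nu_T|(\mathrm dx).
\]
Since $1/2<c+\xi<1$, \eqref{eq:V2} makes this tend to zero as $x_1\to\infty$, uniformly in large $T$. The process $\Pi$ satisfies \eqref{eq:event} on $(0,\infty)$ with an almost surely finite $B$. So the same truncation bound holds for the three limits, which are therefore finite.

It remains to treat $(1/x_1,x_1]$. The statistics depend only on the order statistics, which we represent as $\bar P_{(i)}=\Gamma_i/\Gamma_{T+1}$. The $i$th jump of $\Pi_T$ then converges almost surely to $\Gamma_i$. By \eqref{eq:f}, $f'(x)\to x^{-c}$ and $f(x)\to x^{1-c}/(1-c)$ locally uniformly. Applying \eqref{eq:V3} between consecutive jumps gives almost sure convergence of the three restricted integrals. The unrestricted limit of the double integral is $\sum_{i,i'}(ii')^{-c}(i\wedge i')d_id_{i'}=\mathcal S_{c,\xi}^2$.
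\end{proof}

\section{Proofs of the main results}

\subsection{Linear representation and limit laws}

By the definitions,
\begin{equation}\label{eq:dec}
\sqrt T(\hat\psi-\psi)=I_T+\sqrt T\langle\hat V-\tilde V,w_\delta-1\rangle-T^{-1/2}\sum_t\{V(P_{kt})-\langle V,1\rangle\}.
\end{equation}
The first three terms of \eqref{eq:Z} sum to $\langle\chi_t,w_\delta-1\rangle-\{V(P_{kt})-\langle V,1\rangle\}$. Hence
\begin{equation}\label{eq:R}
R_T(\delta)=I_T-I_T^{\lin}+\langle\Theta_T,w_\delta-1\rangle,\qquad |\sigma_T(\delta)-v_T(\delta)|\le C\|w_\delta\|_{q^*}.
\end{equation}
The second relation uses Lemma~\ref{lem:profile}, $\|w_\delta\|_{q^*}\ge1$, and the uniformly bounded variance of the part of $Z_t^{\imp}$ with $s>s_0$. Because $\hat V-\tilde V$ is a step function, $w_\delta$ can be replaced by $\bar w_\delta$ in \eqref{eq:dec}. Lemmas~\ref{lem:profile} and~\ref{lem:scales}(b) then give
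\begin{equation}\label{eq:dom}
\sqrt T(\hat\psi-\psi)=I_T+\op(v_T)\qquad\text{if }\delta_T\to\infty\text{ and }c_T\to c<c_2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The set $\{w_\delta-1:0\le\delta\le K\}$ is compact in $L^{q^*}$. Apply Lemmas~\ref{lem:profile} and~\ref{lem:bounded} to the first relation in \eqref{eq:R}.

(ii) \emph{Sufficiency.} By (i), there is $K_T\to\infty$ with $\sup_{\delta\le K_T}|R_T(\delta)|=\op(1)$. Lemma~\ref{lem:scales}(b), applied along subsequences, gives $\|w_\delta\|_{q^*}/v_T\to0$ uniformly on $K_T\le\delta\le\bar\delta_T$. On that range, therefore, $\sigma_T/v_T\to1$ and $\langle\Theta_T,w_\delta-1\rangle/v_T=\op(1)$ uniformly. Lemma~\ref{lem:gauss} controls the remaining term in \eqref{eq:R}.

\emph{Necessity.} Suppose $\limsup\bar\delta_T/\lambda_T>c_1$. Choose $c\in(c_1,1/q^*)$ below this limit superior, so that $\delta_T=c\lambda_T\le\bar\delta_T$ infinitely often. Lemma~\ref{lem:scales} gives $\|w_{\delta_T}\|_{q^*}=o(\kappa_T)$ and $1+\sigma_T(\delta_T)\asymp\kappa_T$. By \eqref{eq:R} and Lemma~\ref{lem:pois},
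\[
R_T(\delta_T)/\kappa_T\tod\mathcal X_{c,\xi}-\mathcal X_{c,\xi}^{\lin}.
\]
The function $x^{1-c}/(1-c)$ is strictly concave, and $\Pi(x)\ne x$ for almost every $x$. So the limit is strictly negative almost surely, and the supremum is not $\op(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:normal}]
Pass to a subsequence on which either $\delta_T\to\delta<\infty$, or $\delta_T\to\infty$ and $c_T\to c\le c_1$. In the second case use \eqref{eq:dom}, Lemma~\ref{lem:gauss} and $\sigma_T\sim v_T$.

In the first case, $Z_t(\delta_T)$ and its restricted version converge to $Z_t(\delta)$ in $L^2$. All are martingale differences. Hence $\sigma_T(\delta_T)\to\sigma(\delta)>0$, and Theorem~\ref{thm:main}(i) gives $\sqrt T(\hat\psi-\psi)=T^{-1/2}\sum_tZ_t(\delta)+\op(1)$. The central limit theorem for stationary ergodic square-integrable martingale differences \citep{Bi} completes the proof.
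\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
The limit follows from \eqref{eq:dom} and Lemmas~\ref{lem:scales}(a) and~\ref{lem:pois}. The rate follows from $w_{\delta_T}(1-1/T)=T^{2c-c^2+o(1)}$ and $A(1/T)=T^{\xi+o(1)}$. If $c<1-1/\bar q$, choose $q$ with $c<1/q^*$ and repeat the necessity argument above.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zeta}]
The variables $E_i=i\log(\Gamma_{i+1}/\Gamma_i)$ are independent standard exponentials, and $E_1$ is independent of $\mathcal G=\sigma(\Gamma_2,\Gamma_3,\dots)$. The variable $\mathcal X_{c,\xi}-d_1/(1-c)$ is $\mathcal G$-measurable, and $d_1\ge\Gamma_2^{-\xi}E_1$ when $\xi\ge0$. Hence $\Pr(\mathcal X_{c,\xi}>x)\ge e^{-Cx}$ for large $x$, which rules out a normal law.

For $\xi=0$, the integral defining $(1-c)\mathcal X_{c,0}$, stopped at $\Gamma_{b+1}$, equals
\[
\sum_{i\le b}i^{-c}E_i-\Gamma_{b+1}^{1-c}/(1-c).
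\]
As $b\to\infty$, $\Gamma_{b+1}^{1-c}-b^{1-c}=\Op(b^{1/2-c})=\op(1)$ and $\sum_{i\le b}i^{-c}-b^{1-c}/(1-c)\to\zeta(c)$. This gives \eqref{eq:zeta}.
\end{proof}

\subsection{Feasible inference and simulation}

\begin{proof}[Proof of Theorem~\ref{thm:inference}]
By passing to subsequences, assume that either $\delta_T\to\delta\in[\underline\delta,\infty)$, or $\delta_T\to\infty$ and $c_T\to c<c_2$.

\emph{Step 1: the spacing term.} Write $\hat Z_t^{\imp}=\hat\Upsilon(\hat P_{kt})$ and $\tilde Z_t=\tilde\Upsilon(\tilde P_{kt})$. Here $\hat\Upsilon$ is the centered version of the step function with value $\sum_{i<b}w_{\delta_T}(i/T)(\hat V_{i+1}-\hat V_i)$ on cell $b$, and $\tilde\Upsilon$ is built in the same way from $\tilde V$. The weights are positive and increasing. By summation by parts, the two uncentered functions differ by at most $2\|\hat V-\tilde V\|_\infty\bar w_{\delta_T}$. A step function satisfies $\|\cdot\|_\infty\le T^{1/q}\|\cdot\|_q$. Lemma~\ref{lem:profile} therefore gives
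\begin{equation}\label{eq:ups}
\|\hat V-\tilde V\|_\infty=\Op(T^{1/q-1/2}),\qquad \|\hat\Upsilon-\tilde\Upsilon\|_2=\Op(T^{1/q-1/2})\,\|\bar w_{\delta_T}\|_2 .
\end{equation}

\emph{Step 2: growing shocks.} Let $\hat H=H(\hat Q(W);\hat\beta)$, and let $\hat D_\beta$, $\hat D_i$, $\hat\gamma$ and $\hat K_{i,\delta}$ be the plug-in versions. We have $\|\hat r_j\|_{m\bar q}=\Op(1)$. The H\"older bound in Lemma~\ref{lem:profile} gives $\|\hat H\|_q+\|\hat\gamma\|_q=\Op(1)$. Both are step functions of the impact rank, so
\[
|\langle\hat\gamma,w_{\delta_T}-1\rangle|+\|\hat K_{i,\delta_T}\|_q+|\hat\psi(\delta_T)|=\Op(\|\bar w_{\delta_T}\|_{q^*}).
\]
Hence $\rms(\hat Z_t-\hat Z_t^{\imp})=\Op(\|\bar w_{\delta_T}\|_{q^*})$. Also $\rms(\hat Z_t^{\imp})=\|\hat\Upsilon\|_2$ and $\rms(\tilde Z_t)=\|\tilde\Upsilon\|_2$. If $\delta_T\to\infty$, \eqref{eq:ups} and Lemma~\ref{lem:scales}(b) give $\hat\sigma(\delta_T)=\rms(\tilde Z_t)+\op(v_T)$. The stated limits of $t_T$ follow from \eqref{eq:dom} and Lemmas~\ref{lem:gauss} and~\ref{lem:pois}.

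\emph{Step 3: bounded shocks.} Let $\delta_T\to\delta<\infty$. As in Step~1 of Lemma~\ref{lem:profile}, implication \eqref{eq:ui} applies to each of
\[
\hat H-H(Q(W);\beta_0),\qquad\hat D_\beta-D_\beta,\qquad(\hat D_i-D_i)\,\hat r_{j(i)}(W_i).
\]
Assumption~\ref{ass:plug}, consistency of ranks and the ergodic theorem give $\langle\hat r_j-r_j,\varphi\rangle=\op(1)$ for $\varphi=\one_{(0,p]}$. By density this holds for every $\varphi$ in the dual of $L^{m\bar q}$. It follows that, in probability, $\langle\hat\gamma,w_{\delta_T}-1\rangle\to\langle\gamma,w_\delta-1\rangle$ and $\hat\psi(\delta_T)\to\psi(\delta)$, while $\hat K_{i,\delta_T}\to K_{i,\delta}$ and $\hat V\to V$ in $L^2$.

Write $Z_t^{\imp}(\delta)=\Upsilon(P_{kt})$. Lemmas~\ref{lem:bounded} and~\ref{lem:ranks} give $\|\tilde\Upsilon-\Upsilon\|_2=\op(1)$, so $\|\hat\Upsilon-\Upsilon\|_2=\op(1)$ by \eqref{eq:ups}. Applying Lemma~\ref{lem:ranks} to each step function yields $\rms\{\hat Z_t(\delta_T)-Z_t(\delta)\}=\op(1)$. The ergodic theorem gives $\hat\sigma(\delta_T)=\sigma(\delta)+\op(1)$. With Corollary~\ref{cor:normal}, this completes (i).

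\emph{Step 4: the studentized Poisson limit.} Given $\mathcal G=\sigma(\Gamma_2,\Gamma_3,\dots)$, the variable $d_1$ has a continuous law, and
\[
\mathcal X_{c,\xi}=(d_1-a_1)/(1-c),\qquad\mathcal S_{c,\xi}^2=(d_1+a_2)^2+a_3,
\]
where $a_1,a_2,a_3$ are $\mathcal G$-measurable and $a_3>0$. For $z\ne0$, the polynomial $\mathcal X_{c,\xi}^2-z^2\mathcal S_{c,\xi}^2$ in $d_1$ is negative at $a_1$. For $z=0$ it is also not identically zero. It has at most two roots, so the ratio has no atoms.

The interval $(0,\Gamma_1)$ contributes $-\Gamma_1^{1-c-\xi}/\{(1-c)(1-c-\xi)\}$ to $\mathcal X_{c,\xi}$, and this tends to $-\infty$ as $c\uparrow c_2$. The rest is bounded in absolute value by
\[
\int_{\Gamma_1}^\infty|\Pi(x)-x|\min\{\Pi(x),x\}^{-c}x^{-\xi-1}\dif x,
\]
which stays bounded almost surely. Since $\mathcal S_{c,\xi}$ decreases in $c$, the ratio tends to $-\infty$ almost surely. This completes (ii).

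\emph{Step 5: consistency of $\hat\xi$.} We have $\tilde V_{T-il}=V(1-\bar P_{(il+1)})$ and $T\bar P_{(il+1)}/l\to i$ in probability. Local uniformity in \eqref{eq:doa} gives, for $i=1,2$,
\[
\frac{\tilde V_{T-il}-\tilde V_{T-2il}}{A(l/T)}=i^{-\xi}\int_1^2y^{-\xi-1}\dif y+\op(1).
\]
Now $A(l/T)=T^{\xi/2+o(1)}$ and $\xi/2>1/q-1/2$. By \eqref{eq:ups}, $\tilde V$ can be replaced by $\hat V$. Hence $\hat\xi=\xi+\op(1)$.

\emph{Step 6: calibration.} Let $\mathcal L$ be the limiting distribution function of $|t_T(\delta_T)|$. It is continuous and depends only on $(c,\xi)$, where $c=0$ for bounded shocks.

Consider the reference model with any deterministic $\theta_T\to\xi$. There $\hat V=\tilde V$, $\chi_t=0$, $V(P_{kt})$ has bounded variance, and Appendix~\ref{app:impact} applies. For $\delta_T\to\infty$, Lemmas~\ref{lem:gauss} and~\ref{lem:pois} give the same limit $\mathcal L$. For $\delta_T\to\delta<\infty$, Lemma~\ref{lem:bounded} reduces $t_T$ to a self-normalized sum of the i.i.d.\ variables
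\[
\int_0^1\{\tau_{\delta_T}'(s)-1\}(\one\{\bar P_t<s\}-s)\,s^{-\theta_T-1}\dif s .
\]
These converge in $L^2$ by dominated convergence. The limit is not constant, because $\tau_\delta'\not\equiv1$. So the limit law is again $\mathcal L$.

Convergence to a continuous distribution function is uniform. Hence $\mathcal L(z_T(\delta_T,\theta_T))\to1-\alpha$ for every $\theta_T\to\xi$, and Step~5 gives $\mathcal L(z_T(\delta_T,\hat\xi))=1-\alpha+\op(1)$. Since $\mathcal L(|t_T(\delta_T)|)$ is asymptotically uniform on $(0,1)$, the coverage probability converges to $1-\alpha$. Every sequence in the stated range has a subsequence of the kind considered, which proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
For fixed $\delta$, one path difference has conditional second moment at most
\[
2\E_W[\{w_\delta(W_0)+1\}\hat H^2]\le C\|\hat H\|_q^2=\Op(1).
\]
Chebyshev's inequality gives the first claim. For the second, let $\hat V^S$ be the simulated profile. The Marcinkiewicz--Zygmund inequality, applied at each impact rank and integrated, gives
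\[
\E\big[\|\hat V^S-\hat V\|_q^q\bigm|\text{sample}\big]\le CS^{-q/2}\|\hat H\|_q^q .
\]
So $\hat V^S$ is a step function within $\op(T^{-1/2})$ of $\hat V$ in $L^q$, and it satisfies Lemma~\ref{lem:profile}. The three results use no other property of $\hat V$.
\end{proof}

\end{document}
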